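# Risk-Averse Kernelized Bandits with a Hidden Environment: Minimax Regret and the Value of Shared Draws

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk-averse kernelized bandits maximize a metric such as Conditional Value-at-Risk (CVaR) or Value-at-Risk (VaR) of an output $f(x,W)$, where $W$ is a random environment. Known kernelized guarantees either give the learner access to $W$ or impose a model directly on the output distributions. We study the case where $W$ is hidden, each $f(\cdot,W)$ lies in an RKHS ball, and the learner plays $m$ arms under each draw of $W$. For squared exponential and rational quadratic kernels on $[0,1]^d$, under standard density assumptions, we determine the minimax regret exponent for every $d$ and $m$. It is $\max\{\frac12,\frac{\lambda-1}{\lambda+1}\}$ for CVaR and $\max\{\frac12,\frac{\lambda}{\lambda+1}\}$ for VaR, where $\lambda=\lambda(d,m)$ solves an explicit lattice-point problem. Consequently, $\sqrt T$ regret takes $(4^{4/3}/3)^{d+o(d)}$ arms per draw for CVaR and $4^{d+o(d)}$ for VaR. One arm suffices for the mean and for Mean-Variance.

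## 1. Introduction

Kernelized bandits optimize an unknown smooth function from random evaluations (Srinivas et al., 2010). When bad outcomes are costly, the mean is replaced by a risk-averse metric such as CVaR, VaR or Mean-Variance (MV). The usual model writes the output as $f(x,W)$, with an arm $x$ and an environment variable $W$, and lets the learner choose $W$ (Cakmak et al., 2020; Nguyen et al., 2021a;b).

Takemori (2022) pointed out that real environments often cannot be described, observed or controlled, and that these regret bounds deteriorate with the dimension of $W$. That paper removes $W$ through the Probability Kernel Embedding (PKE) model, which assumes that the output *distribution* is smooth in $x$. It obtains risk-neutral rates for CVaR with finitely many output values, proves near optimality for Matérn kernels, and conjectures it for squared exponential (SE) and rational quadratic (RQ) kernels.

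Smoothness of $f(\cdot,W)$ does not imply the PKE assumption, so the motivating question remains. *What does it cost to lose access to $W$, and how much access removes the cost?*

We measure access by the number $m$ of arms that can be exposed to the same unobserved draw. Examples are plots sharing a growing season and simulations sharing a random seed. The case $m=1$ is Takemori's protocol, and large $m$ approaches the ability to hold $W$ fixed. The answer is governed by

$$
\lambda(d,m)=\min\Big\{\sum_{i=1}^d w_i:\ w\in(0,\infty)^d,\ N(w)\le m\Big\},\qquad N(w)=\#\{a\in\mathbb Z_{\ge0}^d: a\cdot w<1\}. \tag{1}
$$

### Contributions

(i) We determine the minimax regret exponents of CVaR and VaR for SE and RQ kernels, for all $d$ and $m$. This gives the exact number of arms per draw needed for $\sqrt T$ regret, which is exponential in $d$ (§4).

(ii) We prove algorithm-independent lower bounds. They rest on a uniform bound for the volume of the region that $m$ evaluations can resolve (§5).

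(iii) We give a matching phased algorithm. Its guarantee does not depend on the dimension of $W$ (§6).

(iv) We extend the results to Matérn kernels and to outputs with atoms (§7).

All omitted proofs are in the appendix.

## 2. Related Work

For the mean, the optimal regret is $\widetilde\Theta(\sqrt T)$ with SE kernels and $\widetilde\Theta(T^{(\nu+d)/(2\nu+d)})$ with Matérn-$\nu$ kernels (Scarlett et al., 2017; Li & Scarlett, 2022).

For risk-averse metrics, the closest work is Takemori (2022). Nguyen et al. (2021a;b) and Margraf et al. (2026) select $W$. Dey et al. (2026) treat distortion-based objectives when the noise law is known or lies in a class of controlled eluder dimension. Torossian et al. (2019) need no access to $W$ and use regularity of the objective itself. Our objectives are Lipschitz, and discretization as in Kleinberg (2004) gives only $\widetilde O(T^{(d+1)/(d+2)})$.

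Shared draws are known as common random numbers. Pearce et al. (2022) use them in Bayesian optimization of the mean. In convex problems, two evaluations per draw already recover the full-gradient dependence on the horizon (Duchi et al., 2015). Tail metrics behave very differently.

Several of our tools are borrowed. The algorithm uses barycentric spanners (Awerbuch & Kleinberg, 2008), multilevel sample allocation (Giles, 2008) and phased elimination. The lower bound combines the needle argument of Scarlett et al. (2017) with ridge perturbations familiar from tomography (Korostelev & Tsybakov, 1993). The number (1) is the least log canonical threshold of a monomial ideal of colength at most $m$, and our degeneration to monomials follows de Fernex et al. (2004). To our knowledge, its role in a statistical rate and the design of Proposition 6.1 are new.

## 3. Problem Formulation

### RKHS

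Let $\mathcal X=[0,1]^d$ and $k(x,x')=\int e^{i\omega\cdot(x-x')}\hat k(\omega)\,d\omega$, where $\hat k$ is an even probability density. The RKHS $\mathcal H_k$ consists of the real functions $F(x)=\int e^{i\omega\cdot x}g(\omega)\hat k(\omega)\,d\omega$ on $\mathcal X$. The norm $\|F\|_k$ is the least possible $\|g\|_{L^2(\hat k)}$. We use two conditions, each for some $c,C>0$:

$$
\text{(K1)}\quad \hat k(\omega)\ge ce^{-C|\omega|^2},\qquad\qquad \text{(K2)}\quad \int e^{c|\omega|}\hat k(\omega)\,d\omega<\infty .
$$

SE kernels satisfy both. So do RQ kernels, which are Gamma mixtures of SE kernels. Matérn kernels satisfy (K1).

Under (K1), taking Fourier transforms shows that $\mathcal H_k$ contains $e^{-\beta|x|^2}g(x)$ for all polynomials $g$, if $\beta>0$ is small.

Under (K2), Cauchy–Schwarz shows that the functions in an RKHS ball extend holomorphically to a fixed complex tube around $\mathbb R^d$, with a uniform bound. Their derivatives of each order are therefore uniformly bounded. By Chebyshev expansion, they are within $Ce^{-cn}$ on $\mathcal X$ of polynomials of degree $n$.

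### Formulation of the Environment Model

An environment is the law of a random function $F=f(\cdot,W)$ with $\|F\|_k\le B$ almost surely. In particular, $|F|\le B$. Both $f$ and the law of $W$ are unknown.

Let $F_1,F_2,\dots$ be independent copies of $F$. In round $t$, the learner uses the past to choose a tuple $\mathbf x_t=(x_{t,1},\dots,x_{t,m})\in\mathcal X^m$. It observes only $F_t(x_{t,1}),\dots,F_t(x_{t,m})$. We write $\rho(x)$ for the law of $F(x)$.

**Remark 3.1.** The PKE model requires $x\mapsto\mathbf E_{\rho(x)}[u]$ to lie in $\mathcal H_k$ for every $u$ in an output RKHS. Under Assumption 3.1 of Takemori (2022), this includes $u=1$. Under (K2), however, $1\notin\mathcal H_k$, because the extensions above are analytic and vanish at infinity. (That paper notes this fact for SE kernels, citing Minh (2010).) Thus on the cube, its conjecture for SE and RQ kernels concerns an empty class. The model above gives the question content.

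### Definition of the Cumulative Regret

Fix $\alpha\in(0,1)$. Let $\psi_1(t)=\mathbb 1\{t\ge0\}$, $\psi_2(t)=\max(t,0)$ and $G_b(\tau;\rho)=\mathbf E_{y\sim\rho}[\psi_b(\tau-y)]$. Then

$$
\mathrm{VaR}_\alpha(\rho)=\inf\{\tau:G_1(\tau;\rho)\ge\alpha\},\qquad \mathrm{CVaR}_\alpha(\rho)=\sup_\tau\{\tau-G_2(\tau;\rho)/\alpha\}.
$$

The supremum is attained at $\mathrm{VaR}_\alpha(\rho)$ (Rockafellar & Uryasev, 2000). Throughout, **$b=1$ refers to VaR and $b=2$ to CVaR**, and $U(x)$ is the chosen metric of $\rho(x)$. The regret is

$$
R(T)=\sum_{t=1}^T\Big(\sup_{x\in\mathcal X}U(x)-\frac1m\sum_{i=1}^mU(x_{t,i})\Big).
$$

### Further Assumptions

**Assumption 3.2.** Every $\rho(x)$ has a density bounded by $L$. For VaR only, the density is also at least $1/L$ within distance $1/L$ of $\mathrm{VaR}_\alpha(\rho(x))$.

Let $R^*(T)$ be the minimax expected regret over environments satisfying this assumption.

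### Notation

Put $\ell=\log T$, with $T\ge3$, and

$$
\lambda=\lambda(d,m),\qquad p=\max\{2,(\lambda+1)/b\}.
$$

Constants $c,C>0$ may change from line to line. They depend only on $d,m,k,\alpha,B,L$ and any auxiliary exponents that have been fixed. The notation $\widetilde O$ hides powers of $\ell$.

Every feasible $w$ in (1) has $w_i\ge1/m$, since otherwise $m+1$ points on the $i$th axis would be counted. The feasible set is closed, so the minimum is attained.

## 4. Minimax Regret of Kernelized CVaR and VaR Bandits

Our main result combines Theorems 5.1 and 6.3.

**Theorem 4.1.** Assume (K1) and (K2). There is $L_0=L_0(d,m,k,\alpha,B)$ such that for every $L\ge L_0$, as $T\to\infty$,

$$
R^*_{\mathrm{CVaR}}(T)=T^{\max\{\frac12,\frac{\lambda-1}{\lambda+1}\}+o(1)},\qquad
R^*_{\mathrm{VaR}}(T)=T^{\max\{\frac12,\frac{\lambda}{\lambda+1}\}+o(1)} .
$$

To evaluate the exponents, define $M_s(d)=\min\{N(w):\sum_iw_i\le s\}$. Then $\lambda(d,m)\le s$ if and only if $m\ge M_s(d)$.

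**Lemma 4.2.** (i) If $m\le d+1$, then $\lambda(d,m)=d-(m-1)/2$.

(ii) For fixed $s>0$, we have $M_s(d)^{1/d}\to H(1/s)$ as $d\to\infty$, where $H(t)=(1+t)^{1+t}t^{-t}$.

**Corollary 4.3.** In the setting of Theorem 4.1, regret $\widetilde O(\sqrt T)$ is achievable

- for CVaR if and only if $m\ge M_3(d)$, where $M_3(d)=(4^{4/3}/3)^{d+o(d)}$;
- for VaR if and only if $m\ge M_1(d)$, where $M_1(d)=4^{d+o(d)}$.

Below these thresholds, the regret is polynomially larger.

**Remark 4.4.** (i) With one arm per draw, hiding $W$ leaves the CVaR exponent at $1/2$ exactly when $d\le3$. The thresholds for $d=4,5,6$ are $3,5,7$.

(ii) For $d=5$ and $m=1,\dots,5$, the CVaR exponents are $\frac23,\frac7{11},\frac35,\frac59,\frac12$.

(iii) SE and RQ kernels have polylogarithmic information gain $\gamma_T$. Hence no bound of the form $\sqrt T\,\mathrm{poly}(\gamma_T,\log T)$ holds below the thresholds.

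## 5. Lower Bounds of Cumulative Regret

**Theorem 5.1.** Assume (K1) and $L\ge L_0$. Then $R^*(T)\ge T^{1-1/p-o(1)}$. This holds even if each round is charged only for its best arm.

The geometric input bounds how much $m$ evaluations reveal about a polynomial. Let $\Pi_m$ be the real polynomials of degree at most $m$ in $d$ variables, with the Euclidean norm on coefficients. Define

$$
\sigma(\xi;\mathbf x)=\sup\{|g(\xi)|:\ g\in\Pi_m,\ \|g\|\le1,\ g(x_1)=\dots=g(x_m)=0\}.
$$

**Proposition 5.2.** For every $0<\lambda'<\lambda$ there is $C$ such that, for all $\mathbf x\in\mathcal X^m$ and $h>0$,

$$
\mathrm{vol}\{\xi\in\mathcal X:\sigma(\xi;\mathbf x)\le h\}\le Ch^{\lambda'}.
$$

**Remark 5.3.** (i) Uniformity in $\mathbf x$ is essential, because a good learner uses clusters of arms whose shapes depend on $h$.

(ii) Here is the idea of Theorem 5.1. Start from an environment in which all arms are equally good. Reweight the law of $W$ by an oscillating function of $F(\xi)$, concentrated within distance $h$ of the quantile. This improves the arm $\xi$ by order $h^b$. A tuple can detect the change only when $\sigma(\xi;\mathbf x)$ is about $h$ or smaller, and it then gains information of order $h$. Finding $\xi$ thus takes about $h^{-\lambda-1}$ rounds.

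(iii) Suppose the $m$ arms of a round may be chosen one after another, using the values already observed. The same instances then give $T^{1-b/\lambda-o(1)}$ (§A.3). So $\sqrt T$ regret still requires $m\ge M_{2b}(d)$, which is exponential in $d$.

## 6. Nearly Optimal Algorithm

In this section we assume (K2). Call a bounded smooth $u:\mathbb R\to\mathbb R$ *$h$-band-limited* if its Fourier transform is supported in $[-1/h,1/h]$. Bernstein's inequality for such functions states that

$$
\|u^{(n)}\|_\infty\le h^{-n}\|u\|_\infty\qquad(n\ge0). \tag{2}
$$

The next proposition reconstructs $u(F(x))$ at all arms of a set $S$ from about $h^{-\lambda}$ tuples in $S$.

**Proposition 6.1.** Let $S\subset\mathcal X$ be finite and $1/T\le h\le1$. One can construct a set $\mathcal D(S,h)\subset S^m$ of at most $Ch^{-\lambda}\ell^{2d}$ tuples with the following property.

For each $x\in S$ there are at most $C\ell^{2d}$ triples $(\mathbf z_r,\beta_r,Y_r)$, where $\mathbf z_r\in\mathcal D(S,h)$, $|\beta_r|\le1$, and $Y_r(F)$ is a fixed linear combination of the values of $F$ on $\mathbf z_r$. For all $\|F\|_k\le B$ and all $h$-band-limited $u$, they satisfy

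$$
|Y_r(F)-F(x)|\le Ch,\qquad \Big|u(F(x))-\sum_r\beta_r\,u(Y_r(F))\Big|\le C\ell^{2d}T^{-2}\|u\|_\infty. \tag{3}
$$

Each term of the sum involves a single tuple. Its expectation can therefore be estimated separately, although different tuples never see the same draw.

We next split $\psi_b$ into band-limited pieces. Let $\psi=\psi_b\chi$, where $\chi$ is smooth, compactly supported and equal to $1$ on $[-2B,2B]$. Let $K$ be a real Schwartz function whose Fourier transform is supported in $[-1,1]$ and equals $1$ near $0$. Put $K_j(y)=2^jK(2^jy)$ and

$$
u_0=\psi*K_0,\qquad u_j=\psi*(K_j-K_{j-1})\quad(j\ge1).
$$

Then $u_j$ is $2^{-j}$-band-limited.

**Algorithm 1 (Multiscale phased elimination).** Let $S_0=\{0,1/T,\dots,1\}^d$. Let $\mathcal T$ consist of $T+1$ equally spaced points from $-B$ to $B$. For $J=0,1,\dots$, put $\varepsilon_J=2^{-bJ}$ and do the following, stopping as soon as $T$ rounds have been played.

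1. For $j=0,\dots,J$ in this order, put $h=2^{-j}$. Play each tuple of $\mathcal D(S_J,h)$ for $n_j=h^{2b-1}\varepsilon_J^{-2}$ rounds.
2. For $x\in S_J$ and $\tau\in\mathcal T$, compute
$$
\widehat G(\tau,x)=\sum_{j=0}^J\sum_r\frac{\beta_r}{n_j}\sum_tu_j\big(\tau-Y_r(F_t)\big).
$$
Here $r$ runs over the triples of $x$ at level $j$, and $t$ over the $n_j$ rounds given to $\mathbf z_r$ at that level.
3. For CVaR, let $\widehat U(x)=\max_{\tau\in\mathcal T}\{\tau-\widehat G(\tau,x)/\alpha\}$. For VaR, let $\widehat U(x)$ be the least $\tau\in\mathcal T$ with $\widehat G(\tau,x)\ge\alpha$, or $B$ if there is none.
4. Put $E_J=C_0\varepsilon_J\ell^{2d+2}$ and $S_{J+1}=\{x\in S_J:\widehat U(x)\ge\max_{S_J}\widehat U-2E_J\}$.

**Proposition 6.2.** Suppose Assumption 3.2 holds and $C_0$ is a sufficiently large constant. With probability at least $1-1/T$, we have $|\widehat U(x)-U(x)|\le E_J$ for every completed phase $J$ and every $x\in S_J$.

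**Theorem 6.3.** Under (K2) and Assumption 3.2, Algorithm 1 satisfies

$$
R(T)\le CT^{1-1/p}\ell^{3d+4}
$$

with probability at least $1-1/T$, and hence in expectation. This holds even if each round is charged for its worst arm.

**Remark 6.4.** The estimation step uses only that $\psi$ has compact support and that $\psi^{(b)}$ is a finite measure. For $t\chi(t)$ and $t^2\chi(t)$, this holds for every integer $b$. Taking $b\ge(d+1)/2$ and estimating the first two moments gives $\widetilde O(\sqrt T)$ regret for the mean and MV with $m=1$.

## 7. Matérn Kernels and General Output Distributions

**Theorem 7.1.** Let $k$ be Matérn-$\nu$ with $\nu>2m$, and let $L$ be sufficiently large. Then

$$
R^*_{\mathrm{CVaR}}(T)\le T^{\max\{\frac{\nu+d}{2\nu+d},\frac{\lambda-1}{\lambda+1}\}+o(1)}.
$$

The exponent is optimal if $m=1$, and for any $m$ whenever the second term attains the maximum.

Thus for $m=1$ and $\nu>2$, the exponent that Takemori (2022) obtained in the PKE model remains valid with a hidden environment if and only if $(d+1)/2\le2+d/\nu$.

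**Theorem 7.2.** Assume (K2), and make no assumption on the densities. A variant of Algorithm 1 has expected CVaR regret $\widetilde O(T^{\max\{1/2,\,1-1/\lambda\}})$.

For SE and RQ kernels with arbitrary output distributions, the CVaR threshold therefore lies between $M_3(d)$ and $M_2(d)$.

## 8. Conclusion

We determined the regret exponents of CVaR and VaR for SE and RQ kernels when $m$ arms share each draw of a hidden environment. The dimension of $W$ does not enter the upper bounds. Hiding $W$ nevertheless has a polynomial cost in all but the lowest dimensions, and removing that cost takes exponentially many shared evaluations.

Our lower bounds lose a factor $T^{o(1)}$, and we did not optimize the dependence on $\alpha$. We also leave open the exact exponents without a density bound, with sequential choices inside a round, and in the remaining Matérn cases.

# Appendix

## A. Proofs

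We prove Lemma 4.2 in §A.1, the lower bounds in §A.2–A.3, the upper bounds in §A.4–A.5, and the extensions in §A.6.

### A.1. Proof of Lemma 4.2

(i) Let $w$ be feasible and $n_i=\lceil1/w_i\rceil$. Counting points on the axes gives $1+\sum_i(n_i-1)\le m$. Also $w_i\ge1/n_i\ge1-(n_i-1)/2$, because $n_i$ is a positive integer. Summing gives $\sum_iw_i\ge d-(m-1)/2$. Equality holds when $m-1$ weights equal $1/2$ and the rest equal $1$, and then $N(w)=m$.

(ii) Taking $w_i=1/r$ with $r=\lceil d/s\rceil$ gives $M_s(d)\le\binom{d+r-1}{d}=H(1/s)^{d+o(d)}$.

Conversely, let $\sum_iw_i\le s$ and fix $0<t<1/s$. Let $a_1,\dots,a_d$ be independent geometric variables on $\mathbb Z_{\ge0}$ with mean $t$. By Markov's inequality, $a\cdot w<1$ with probability at least $1-ts$. By Chebyshev's inequality, $\sum_ia_i\ge td-d^{2/3}$ with probability $1-o(1)$. Each point satisfying the latter has probability at most

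$$
(1+t)^{-d}\Big(\frac t{1+t}\Big)^{td-d^{2/3}}=H(t)^{-d+o(d)}.
$$

Hence $N(w)\ge H(t)^{d-o(d)}$ uniformly in $w$. Let $t\uparrow1/s$. ∎

### A.2. Proof of Proposition 5.2

We use two published results. For a polynomial map $g:\mathbb C^d\to\mathbb C^M$, write $|g|$ for its pointwise Euclidean norm.

**Semicontinuity** (Demailly & Kollár, 2001, Theorem 0.2(2)). Let $g_n\to g\not\equiv0$ coefficientwise, with bounded degrees. Let $\mathcal K\subset\mathbb C^d$ be compact and $0<s<s'$. If $|g|^{-2s'}$ is integrable near $\mathcal K$, then $|g_n|^{-2s}\to|g|^{-2s}$ in $L^1$ on a neighborhood of $\mathcal K$.

This is their theorem for the plurisubharmonic functions $\log|g_n|$. These are locally uniformly bounded above and converge almost everywhere to $\log|g|$, so they converge in $L^1_{\rm loc}$ as required.

**Yomdin–Gromov lemma** (Gromov, 1987; Burguet, 2008). Let $P$ be a real polynomial and $r\ge1$. The set $\{x\in[0,1]^d:P(x)\ge0\}$ is the union of the images of at most $C(d,\deg P,r)$ maps $(0,1)^{d'}\to\mathbb R^d$, with $d'\le d$. These maps are of class $C^r$, and all their derivatives up to order $r$ are bounded by $1$.

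Put $M=\dim\Pi_m-m\ge1$. For any tuple $\mathbf x$, choose orthonormal $g_1,\dots,g_M\in\Pi_m$ vanishing on it. Then $|g|\le\sqrt M\sigma(\cdot;\mathbf x)$. So it suffices to bound the volume of $E=\{x\in\mathcal X:|g(x)|\le h\}$ for $h\le1$, uniformly over orthonormal families $g$.

**Step 1: a fixed family.** We claim that $|g|^{-2s}$ is locally integrable on $\mathbb C^d$ for all $0<s<\lambda$ and all linearly independent complex polynomials $g_1,\dots,g_M$ of degree at most $m$. By translation, it suffices to work near $0$. Integrability depends only on the span of the $g_i$.

Let $\omega_i=(m+1)^{i-1}$, so that the weights $\omega\cdot a$ are distinct for $|a|\le m$. Gaussian elimination gives a basis

$$
g_a=z^a+(\text{terms of larger weight}),\qquad a\in\mathcal A,
$$

where $\mathcal A$ omits exactly $m$ of the exponents with $|a|\le m$. As $t\to0$,

$$
t^{-\omega\cdot a}g_a(t^{\omega_1}z_1,\dots,t^{\omega_d}z_d)\to z^a .
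$$

For $t\ne0$, this rescaling does not affect integrability near $0$. By semicontinuity, it remains to treat the monomials $(z^a)_{a\in\mathcal A}$.

If $0\in\mathcal A$, there is nothing to prove. Otherwise take $0<|z_i|<1$ and set

$$
\mu=\max_{a\in\mathcal A}|z^a|\in(0,1),\qquad w_i=\log|z_i|/\log\mu>0 .
$$

Then $a\cdot w\ge1$ for all $a\in\mathcal A$. Thus the downward closed set $\{a:a\cdot w<1\}$ has at most $m$ elements of degree at most $m$. It has none of larger degree, since it would then contain an element of each degree $0,\dots,m$. Hence $N(w)\le m$, and

$$
|z_1\cdots z_d|=\mu^{\sum_iw_i}\le\mu^\lambda .
$$

So $\mu^{-2s}\le|z_1\cdots z_d|^{-2s/\lambda}$, which is integrable near $0$ for $s<\lambda$.

**Step 2: uniformity.** The orthonormal families form a compact set. By Step 1 and semicontinuity along convergent subsequences, $\int_{\mathcal K}|g|^{-2s}$ is uniformly bounded for each ball $\mathcal K$ and each $s<\lambda$. Markov's inequality gives

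$$
\mathrm{vol}_{2d}\{z\in\mathcal K:|g(z)|\le t\}\le Ct^{2s}\qquad(t>0). \tag{4}
$$

**Step 3: real volume.** Suppose $V=\mathrm{vol}(E)>0$, and fix $r\ge2$. The Yomdin–Gromov lemma gives a chart $\Phi:(0,1)^d\to E$ and a point $y_0$ with $|\det D\Phi(y_0)|\ge cV$. Let $\Psi$ be the Taylor polynomial of $\Phi$ at $y_0$ of degree $r-1$, and put $\delta=h^{1/r}/3$.

Some real cube of side $\delta$ with a corner at $y_0$ lies in $(0,1)^d$. On this cube $|\Psi-\Phi|\le Ch$, so $|g\circ\Psi|\le Ch$. Rescale by $\delta$ and use the equivalence of norms on polynomials of bounded degree. This gives $|g\circ\Psi|\le Ch$ on the complex polydisc $\Omega$ of radius $\delta$ about $y_0$. Moreover, $\Psi(\Omega)$ lies in a fixed ball.

By Bézout's theorem, each point has at most $(r-1)^d$ nondegenerate preimages under $\Psi$. The mean value inequality, the area formula and (4) now give

$$
c\,\delta^{2d}V^2\le\int_\Omega|\det D\Psi|^2\le(r-1)^d\,\mathrm{vol}_{2d}(\Psi(\Omega))\le Ch^{2s}.
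$$

Thus $V\le Ch^{s-d/r}$. Choose $s<\lambda$ and $r$ with $s-d/r\ge\lambda'$. ∎

### A.3. Proof of Theorem 5.1

Let $h=T^{-\gamma}$ for a fixed $\gamma>0$, and let $\kappa\in[T^{-1/2},1]$. We take $T$ large. A quantity is *negligible*, written $\mathrm{ngl}$, if it is $O(T^{-n})$ for every $n$, uniformly in all arms, tuples and $|\tau|\le2$. For example, $e^{-c\ell^2}$ is negligible.

**Step 1: the base environment.** Define the unit vector

$$
\phi(x)=\left(\frac{(1+|x|^2,\ 2x,\ 1-|x|^2)}{\sqrt2\,(1+|x|^2)}\right)^{\otimes m}\in\mathbb R^D,\qquad D=(d+2)^m .
$$

The coordinates of $(1+|x|^2)^m\phi(x)$ are polynomials whose span contains $\Pi_m$. So each $g\in\Pi_m$ equals $(1+|x|^2)^m\langle y,\phi(x)\rangle$ for some $|y|\le C\|g\|$. If $g$ vanishes on $\mathbf x$, then $y$ is orthogonal to every $\phi(x_i)$. Hence

$$
\mathrm{dist}\big(\phi(\xi),\mathrm{span}\{\phi(x_1),\dots,\phi(x_m)\}\big)\ge c\,\sigma(\xi;\mathbf x). \tag{5}
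$$

Under $\mathbf P_0$, let $W=(A,\theta)$, where $A$ is uniform on $[-1,1]$ and $\theta\sim\mathcal N(0,I_D)$ is independent of $A$. Put

$$
Z(x)=A+\ell^{-1}\langle\theta,\phi(x)\rangle .
$$

Let $Z^\circ$ be defined in the same way with $\theta\mathbb 1\{|\theta|\le\ell\}$ in place of $\theta$, so that $|Z^\circ|\le2$.

The law $\rho_0$ of $Z(x)$ does not depend on $x$. Its density is at most $1/2$. It equals $1/2+\mathrm{ngl}$ on a fixed closed interval $I\subset(-1,1)$ centered at $2\alpha-1$. Its $\alpha$-quantile $q$ tends to $2\alpha-1$. Let $U_0$ be the chosen metric of $\rho_0$, which is bounded in $T$. Define

$$
F(x)=v(x)\big(Z^\circ(x)-U_0\big),\qquad v(x)=c_1e^{-\beta|x|^2}(1+|x|^2)^m .
$$

By (K1), $v$ and all $v\phi_i$ belong to $\mathcal H_k$. Hence $\|F\|_k\le B$ for a small constant $c_1>0$. Both metrics commute with translations and positive scalings. So $U(x)$ equals $v(x)$ times the amount by which the metric of $Z^\circ(x)$ exceeds $U_0$.

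**Step 2: the alternatives.** Choose a real Schwartz function $\zeta$ with Fourier support in $\{1\le|\omega|\le2\}$ such that

$$
\zeta(0)<0,\qquad\zeta'(0)<0,\qquad|\zeta''|\le1/2 .
$$

To obtain one, take any nonzero function with this Fourier support, translate a point with $\zeta\zeta'>0$ to the origin, and multiply by a suitable constant. For $\xi\in\mathcal X$, define

$$
\eta_\xi=\zeta''\Big(\frac{Z(\xi)-q}{h}\Big),\qquad \frac{d\mathbf P_\xi}{d\mathbf P_0}=\frac{1+\kappa\eta_\xi}{1+\kappa\mathbf E_0\eta_\xi}\in[1/3,3].
$$

Environment $\xi$ is the law of $F$ under $\mathbf P_\xi$. Since $\rho_0$ has bounded density, both $\mathbf E_0|\eta_\xi|$ and $\mathbf E_0\eta_\xi^2$ are at most $Ch$.

Under $\mathbf P_\xi$, the density of $Z^\circ(x)$ is at most $3/2$ everywhere and at least $1/7$ on $I$. Its $\alpha$-quantile tends to $2\alpha-1$ uniformly, because $\mathrm{TV}(\mathbf P_\xi,\mathbf P_0)\le Ch$. As $v$ is bounded above and below on $\mathcal X$, Assumption 3.2 holds with a constant $L_0$.

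If $Y$ is Gaussian with standard deviation $s$ and any mean, Fourier inversion gives $|\mathbf E\zeta''(Y/h)|\le Ce^{-s^2/(2h^2)}$. Conditioning on $A$ shows that $\mathbf E_0\eta_\xi$ is negligible. Now put

$$
\Delta_\xi(\mathbf x)=\mathbf E_0[\eta_\xi\mid A,Z(x_1),\dots,Z(x_m)].
$$

By (5), $Z(\xi)$ is conditionally Gaussian with standard deviation at least $c\sigma(\xi;\mathbf x)/\ell$. Call $\mathbf x$ *near* $\xi$ if $\sigma(\xi;\mathbf x)\le h\ell^2$, and *far* otherwise. The Gaussian bound and Jensen's inequality give

$$
\Delta_\xi(\mathbf x)=\mathrm{ngl}\ \text{ for far }\mathbf x,\qquad \mathbf E_0\Delta_\xi(\mathbf x)^2\le Ch\ \text{ for all }\mathbf x. \tag{6}
$$

**Step 3: the gap.** Write $G^\xi(\tau,x)=\mathbf E_\xi\psi_b(\tau-Z^\circ(x))$. Replacing $Z^\circ$ by $Z$ changes this negligibly.

If $x$ belongs to a far tuple, then (6) gives $G^\xi(\tau,x)=G_b(\tau;\rho_0)+\mathrm{ngl}$. Hence $U(x)\le\mathrm{ngl}$. For CVaR, this follows by taking the supremum over $|\tau|\le2$. For VaR, it follows from the lower bound on the density of $\rho_0$ near $q$.

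At $x=\xi$, the rapid decay of $\zeta''$ lets us replace the density of $\rho_0$ by $1/2$ in the perturbation term, with negligible error. Integrating $b$ times gives

$$
G^\xi(\tau,\xi)=G_b(\tau;\rho_0)+\frac{\kappa h^b}{2}\,\zeta^{(2-b)}\Big(\frac{\tau-q}h\Big)+\mathrm{ngl}.
$$

For CVaR, take $\tau=q$ in the variational formula. Since $\zeta(0)<0$, we get $U(\xi)\ge c\kappa h^2$.

For VaR, take $\tau=q+t\kappa h$ with a small constant $t>0$. Since $\zeta'(0)<0$,

$$
G^\xi(\tau,\xi)=\alpha+\tfrac12\kappa h\,\big(t+\zeta'(t\kappa)\big)+\mathrm{ngl}<\alpha,
$$

so $U(\xi)\ge c\kappa h$.

In both cases, every arm of a far tuple has gap at least $c\kappa h^b$ in environment $\xi$.

**Step 4: information.** Fix an algorithm and run it on the untruncated outputs $v(Z-U_0)$. Under every $\mathbf P_\xi$, this run agrees with the true run except with negligible probability. Let $n_\xi$ be the number of rounds in which its tuple is near $\xi$.

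Fix $0<\lambda'<\lambda$. Proposition 5.2, applied with an exponent strictly between $\lambda'$ and $\lambda$, gives

$$
\int_{\mathcal X}\mathbf E_0n_\xi\,d\xi=o(Th^{\lambda'}). \tag{7}
$$

Include each $A_t$ in the record of the run. Given the past and the chosen tuple, the likelihood ratio of one round is $(1+\kappa\Delta_\xi)/(1+\kappa\mathbf E_0\Delta_\xi)$. We have $\log(1+y)\le y$, and $-\log(1+y)\le-y+y^2$ for $|y|\le1/2$. So the round contributes at most $\kappa^2\mathbf E_0\Delta_\xi^2$ to the divergence $\mathrm{KL}_\xi=\mathrm{KL}(\text{record under }\mathbf P_0\,\|\,\text{record under }\mathbf P_\xi)$. By the chain rule, (6) and (7),

$$
\mathrm{KL}_\xi\le C\kappa^2h\,\mathbf E_0n_\xi+\mathrm{ngl},\qquad \int_{\mathcal X}\mathrm{KL}_\xi\,d\xi=o(T\kappa^2h^{1+\lambda'})+\mathrm{ngl}.
$$

Suppose $T\kappa^2h^{1+\lambda'}\le1$. Pinsker's inequality gives $\mathbf E_\xi n_\xi\le\mathbf E_0n_\xi+T\sqrt{\mathrm{KL}_\xi/2}$. By Jensen's inequality, $\int\mathbf E_\xi n_\xi\,d\xi=o(T)$. By Step 3, some environment has expected regret at least $cT\kappa h^b$, even if only the best arm of each round is charged.

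The choice $\kappa=1$, $\gamma=1/(1+\lambda')$ gives $cT^{1-b/(1+\lambda')}$. The choice $\kappa=T^{-1/2}$ gives $cT^{1/2-b\gamma}$ for every $\gamma>0$. Let $\lambda'\uparrow\lambda$ in the first bound and $\gamma\downarrow0$ in the second. ∎

*Proof of Remark 5.3(iii).* Given adaptively chosen linear observations, $\theta$ is still a Gaussian conditioned on the observed linear constraints. So $\Delta_\xi$ is negligible when the completed tuple is far, and $|\Delta_\xi|\le1/2$ otherwise. Hence $\mathrm{KL}_\xi\le\kappa^2\mathbf E_0n_\xi+\mathrm{ngl}$. Take $\kappa=1$ and $\gamma=1/\lambda'$, and conclude as above. ∎

### A.4. Proof of Proposition 6.1

We use the following fact twice. Let $\mathcal V$ be an $s$-dimensional space of functions on a finite set. Then there are points $x_1,\dots,x_s$ and functions $c_1,\dots,c_s\in\mathcal V$ such that

$$
|c_i|\le1,\qquad g=\sum_ig(x_i)c_i\quad\text{for all }g\in\mathcal V. \tag{8}
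$$

To see this, choose the points that maximize the absolute evaluation determinant of a basis, and apply Cramer's rule.

**Step 1: boxes.** Let $w$ attain (1), and let $\Pi_w=\mathrm{span}\{x^a:a\cdot w<1\}$. This space has dimension at most $m$, contains the constants, and is invariant under translation. Partition $\mathcal X$ into at most $2^dh^{-\lambda}$ boxes whose $i$th side is at most $h^{w_i}$.

Fix a box $Q$ that meets $S$, and expand $F$ to degree $m-1$ at a corner. Every Taylor monomial with $a\cdot w\ge1$ is at most $h$ in absolute value on $Q$. The remainder is at most $Ch$, since $w_i\ge1/m$. So $F$ is within $Ch$ of $\Pi_w$ on $Q$.

Apply (8) to the restriction of $\Pi_w$ to $S\cap Q$, and put $\mathcal IF=\sum_iF(x_i)c_i$. Then

$$
|F-\mathcal IF|\le Ch\quad\text{on }S\cap Q. \tag{9}
$$

Since $\sum_ic_i=1$, the sets $S_{Q,i}=\{z\in S\cap Q:c_i(z)\ge1/m\}$ cover $S\cap Q$.

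**Step 2: exchanging one node.** For $x,z\in S_{Q,i}$, define

$$
Y(x,z)=\mathcal IF(x)+\frac{c_i(x)}{c_i(z)}\big(F(z)-\mathcal IF(z)\big).
$$

The coefficient of $F(x_i)$ arising from the two interpolants cancels. Thus $Y(x,z)$ can be computed from the values of $F$ at $z$ and at the nodes other than $x_i$. Repeating a point if necessary, these points form a tuple in $S^m$ that does not depend on $x$. We have $Y(x,x)=F(x)$, and (9) gives $|Y(x,z)-F(x)|\le Ch$.

**Step 3: interpolating in the exchanged node.** Let $n=\lceil C_1\ell\rceil\ge m$, with $C_1$ large. By (K2), there is a polynomial $P$ of degree at most $n$ with $|F-P|\le T^{-3}$ on $\mathcal X$. Fix $x\in S_{Q,i}$ and put

$$
t(z)=\frac{c_i(x)}{c_i(z)}\big(P(z)-\mathcal IP(z)\big).
$$

On $S_{Q,i}$ we have $|Y(x,z)-\mathcal IF(x)-t(z)|\le CT^{-3}$ and $|t(z)|\le Ch$, with $C$ independent of $n$. Define

$$
g(z)=\sum_{s=0}^{n-1}\frac{u^{(s)}(\mathcal IF(x))}{s!}\,t(z)^s .
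$$

By (2) and Taylor's theorem, for all $z\in S_{Q,i}$,

$$
|u(Y(x,z))-g(z)|\le\Big(\frac{CT^{-3}}h+\frac{C^n}{n!}\Big)\|u\|_\infty\le CT^{-2}\|u\|_\infty. \tag{10}
$$

Both $c_i$ and $P-\mathcal IP$ are restrictions of polynomials of degree at most $n$. Hence $g$ belongs to the following space of functions on $S_{Q,i}$:

$$
\mathcal V=\{\pi/c_i^{\,n}:\ \pi\text{ a polynomial of degree at most }n^2\}.
$$

This space has dimension at most $C\ell^{2d}$ and does not depend on $F$, $u$ or $x$. By (8), there are at most $C\ell^{2d}$ points $z_r\in S_{Q,i}$ and coefficients $|\beta_r(x)|\le1$ with $g(x)=\sum_r\beta_r(x)g(z_r)$.

Set $Y_r=Y(x,z_r)$. Applying (10) at $z=x$ and at each $z_r$ proves (3). Let $\mathcal D(S,h)$ consist of the tuples associated with the $z_r$, over all $Q$ and $i$. There are at most $Ch^{-\lambda}\ell^{2d}$ of them. ∎

### A.5. Proofs of Proposition 6.2 and Theorem 6.3

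**Lemma A.1.** Let $h=2^{-j}$ and $u_j^*(y)=\sup_{|t|\le C_2h}|u_j(y+t)|$ for a fixed constant $C_2$. Then $\|u_j^*\|_1\le Ch^b$ and $\|u_j^*\|_\infty\le Ch^{b-1}$.

*Proof.* The Fourier transform of $K(y)-K(y/2)/2$ vanishes near $0$. So this function is the $b$th derivative of a Schwartz function $\Gamma$. The distribution $\mu=\psi^{(b)}$ is a finite measure, and for $j\ge1$,

$$
u_j=h^b\,\mu*\big(h^{-1}\Gamma(\cdot/h)\big).
$$

The envelope $\sup_{|t|\le C_2}|\Gamma(\cdot+t)|$ is bounded and integrable, which gives both bounds. For $j=0$, use $\mu=\psi\,dy$ and $\Gamma=K$. ∎

*Proof of Proposition 6.2.* Level $0$ of phase $J$ takes at least $\varepsilon_J^{-2}$ rounds. If it is completed, then $\varepsilon:=\varepsilon_J\ge T^{-1/2}$. Thus there are $O(\ell)$ phases, and every level that is reached has $h\ge1/T$.

Condition on the history before phase $J$. This fixes all designs of the phase. Fix $x$, $\tau$, $j$ and $r$. By (3), we have $|u_j(\tau-Y_r(F))|\le u_j^*(\tau-F(x))$. Lemma A.1 and the density bound give

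$$
|u_j(\tau-Y_r(F))|\le Ch^{b-1},\qquad \mathbf E\,u_j(\tau-Y_r(F))^2\le L\|u_j^*\|_2^2\le Ch^{2b-1}.
$$

There are polynomially many choices of $(J,x,\tau,j,r)$ in $T$. Apply Bernstein's concentration inequality and a union bound. With probability at least $1-1/T$, every empirical mean differs from its expectation by at most

$$
C\Big(\sqrt{h^{2b-1}\ell/n_j}+h^{b-1}\ell/n_j\Big)=C\big(\varepsilon\sqrt\ell+\varepsilon^2h^{-b}\ell\big)\le C\varepsilon\ell,
$$

where we used $\varepsilon\le h^b$.

Since $\psi=\sum_ju_j$ in $L^1$, omitting the levels above $J$ causes a bias of at most $L\sum_{j>J}\|u_j\|_1\le C\varepsilon$. Sum over $j$ and $r$, and add the errors from (3). This gives

$$
|\widehat G(\tau,x)-G_b(\tau;\rho(x))|\le\delta:=C\varepsilon\ell^{2d+2}.
$$

For CVaR, it follows that $|\widehat U-U|\le(\delta+2B/T)/\alpha$.

For VaR, first suppose $L\delta+2B/T<1/L$. By Assumption 3.2, every grid point below $U(x)-L\delta$ has $\widehat G<\alpha$. The first grid point at or above $U(x)+L\delta$ has $\widehat G\ge\alpha$. That point exists because $U(x)+1/L\le B$. Hence $|\widehat U-U|\le L\delta+2B/T$. In the remaining case, $|\widehat U-U|\le2B\le2BL(L\delta+2B/T)$.

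All these bounds are at most $E_J$ when $C_0$ is large. ∎

*Proof of Theorem 6.3.* The functions $F$ are uniformly Lipschitz. Both metrics are monotone and commute with translations, so $U$ is Lipschitz. Restricting to $S_0$ therefore costs $O(1)$ regret in total.

On the event of Proposition 6.2, the best arm of $S_0$ is never eliminated, and every arm of $S_{J+1}$ is within $4E_J$ of it. Every arm played in phase $J$ is thus within $C\varepsilon_J\ell^{2d+2}$ of it. This also holds for $J=0$, since $|U|\le B$.

By Proposition 6.1, phase $J$ lasts at most

$$
C\ell^{2d}\varepsilon_J^{-2}\sum_{j=0}^J2^{j(\lambda+1-2b)}\le C\ell^{2d+1}\varepsilon_J^{-p}
$$

rounds. Use $\varepsilon\min\{T,s\varepsilon^{-p}\}\le s^{1/p}T^{1-1/p}$ and $p\ge2$. Summing over the $O(\ell)$ phases gives the claim. ∎

### A.6. Proofs of Theorems 7.1 and 7.2

*Proof of Theorem 7.1.* Fix a noninteger $\nu'\in(2m,\nu)$. The Matérn RKHS is the Sobolev space of order $\nu+d/2$, so its balls are bounded in $C^{\nu'}$.

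In a phase with accuracy $\varepsilon$, run the construction of §A.4 with box sides at most $\min\{h^{w_i},\varepsilon^{1/\nu'}\}$. In Step 3, take $P$ to be the Taylor polynomial of degree $\lfloor\nu'\rfloor$ on the box. Its error is at most $C\varepsilon\le Ch$, so $|t(z)|\le Ch$ still holds. The right side of (10) gains the term $C\varepsilon h^{-1}\|u\|_\infty$. For CVaR we have $\|u_j\|_\infty\le Ch$, so this term is at most $C\varepsilon$. Proposition 6.2 is therefore unchanged.

Up to logarithms, level $h\in[\sqrt\varepsilon,1]$ now takes

$$
h^3\varepsilon^{-2}\prod_{i=1}^d\max\{h^{-w_i},\varepsilon^{-1/\nu'}\}
$$

rounds. The logarithm of this expression is convex in $\log h$, so the maximum is at an endpoint. At $h=1$ the value is $\varepsilon^{-2-d/\nu'}$. At $h=\sqrt\varepsilon$ it is $\varepsilon^{-(\lambda+1)/2}$, because $w_i/2\ge1/(2m)>1/\nu'$. The proof of Theorem 6.3 applies with $p=\max\{2+d/\nu',(\lambda+1)/2\}$. Letting $\nu'\uparrow\nu$ proves the upper bound.

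Theorem 5.1 gives the lower bound for the second term. For the first term with $m=1$, we use the lower bound of Scarlett et al. (2017). It states that mean regret over a fixed Matérn ball, with Gaussian noise of fixed variance, is $\Omega(T^{(\nu+d)/(2\nu+d)})$.

For $\|g\|_k\le B/2$, consider

$$
F(x)=c_1A+\ell^{-1}\big(g(x)+c_1\theta\mathbb 1\{|\theta|\le\ell\}\big),
$$

where $A$ is uniform on $[-1,1]$ and $\theta\sim\mathcal N(0,1)$ is independent. Constants belong to the Matérn RKHS on $\mathcal X$, so this environment is admissible for small $c_1$ and large $L$. Its objective is $g(x)/\ell$ plus a constant. A learner observing $g(x)+c_1\theta$ can simulate it, except with negligible probability. So the cited bound transfers with the loss of a factor $\ell$. ∎

*Proof of Theorem 7.2.* Run Algorithm 1 for CVaR with $\varepsilon_J=2^{-J}$ and $n_j=h^2\varepsilon_J^{-2}$. By Lemma A.1, $\|u_j\|_\infty\le Ch$. Since $\psi$ is continuous, $\sum_ju_j$ converges to it uniformly, and the truncation bias is at most $C\varepsilon_J$ for every output distribution.

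Hoeffding's inequality bounds each sampling error by $C\varepsilon_J\sqrt\ell$, so the conclusion of Proposition 6.2 holds. Phase $J$ takes $\widetilde O(\varepsilon_J^{-\max\{2,\lambda\}})$ rounds. The proof of Theorem 6.3 then applies with $p=\max\{2,\lambda\}$. ∎
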